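# SVRG Follows Its Continuous-time Model for All Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orvieto and Lucchi proposed a stochastic delay equation as a model of SVRG and asked how well it approximates the algorithm. The classical error bound grows exponentially with time. We show that, when the sampling noise points in every direction, the two processes can be coupled for all time, with a constant stepsize $h$ and without convexity or injected noise. On strict-saddle landscapes with Polyak–Łojasiewicz wells, their outputs stay within $O(h)$ of each other forever, outside an event of probability $O(\sqrt h\log(1/h))$. The hypotheses hold for almost every smooth, superlinearly growing sum of more than $3d$ functions on $\mathbb R^d$. With no assumption on the landscape, we obtain *relative* error $O(h)$ for $n$ epochs, outside an event of probability $O(\sqrt{hn})$, and this probability is optimal. As a consequence, linear rates pass between the model and the algorithm without any Lyapunov function.

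## 1 Introduction

We study the minimization of a smooth, possibly non-convex finite sum $f=\frac1N\sum_{i=1}^N f_i$ over $\mathbb R^d$. A standard method is SVRG [2, 3, 4], which corrects each stochastic gradient using a full gradient computed at an earlier *pivot*. Its noise vanishes as the iterates settle, so it converges with a constant stepsize.

Orvieto and Lucchi [1] modeled SVRG by a stochastic delay equation, called VR-PGF. They noted that the usual justification of such models carries a constant exponential in the time horizon. They therefore supported the model indirectly, by proving matching rates in continuous and discrete time with a shared Lyapunov function. A better description of the convergence of SVRG to the model was left as an open direction.

There are two obstacles. Saddle points separate nearby trajectories exponentially fast, so no contraction argument applies. Moreover, the noise of SVRG takes finitely many values, is zero at the start of every epoch, and dies out near every critical point. It is thus weakest where the instability occurs. We show that it can nevertheless absorb the discretization error, because that error dies out at the same speed.

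Our results are arranged as follows.

1. In Sec. 2 we recall the model and introduce a non-degeneracy condition, which holds generically.
2. In Sec. 3.1 we couple SVRG and VR-PGF for $o(1/h)$ epochs on an arbitrary smooth landscape.
3. In Sec. 3.2 we state the main theorem, which extends the coupling to an infinite horizon. In Sec. 3.3 we give a lower bound.
4. In Sec. 4 we deduce that the two processes have the same linear rates, up to constants, and select the same minimizers.

## 2 SVRG and its delay model

For $x,y\in\mathbb R^d$ put
$$v_i(x,y)=\nabla f_i(x)-\nabla f_i(y)+\nabla f(y),\qquad \xi_i(x,y)=v_i(x,y)-\nabla f(x),\qquad \Sigma=\frac1N\sum_{i=1}^N\xi_i\xi_i^T .$$
Fix an epoch duration $\mathfrak T>0$. An epoch consists of $m$ steps of size $h=\mathfrak T/m\le 1/3$. With independent uniform indices $i_k$, the algorithm is
$$x_{k+1}=x_k-h\,v_{i_k}(x_k,\tilde x_j),\qquad \tilde x_j:=x_{jm},\qquad jm\le k<(j+1)m. \tag{SVRG}$$
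This is Option I of [2]. The model of [1], started at $X(0)=x_0$, is
$$dX=-\nabla f(X)\,dt+\sqrt h\,\Sigma(X,\tilde X_j)^{1/2}dB,\qquad \tilde X_j:=X(j\mathfrak T),\qquad j\mathfrak T\le t<(j+1)\mathfrak T. \tag{VR-PGF}$$
We compare the pivots $\tilde x_j$ and $\tilde X_j$, which are the outputs of the two methods.

### 2.1 Existence and uniqueness

**(H-)** Each $f_i$ is $L$-smooth.

Under (H-), each $\xi_i$ is $2L$-Lipschitz in each argument and vanishes when $x=y$. The Araki–Yamagami inequality [5] states that $\|(AA^T)^{1/2}-(BB^T)^{1/2}\|_F\le\sqrt2\,\|A-B\|_F$. Applied to $A=N^{-1/2}[\xi_1,\dots,\xi_N]$, it shows that $\Sigma^{1/2}$ is Lipschitz. Hence VR-PGF has a unique strong solution, built one epoch at a time.

### 2.2 Non-degenerate sampling noise

Let $S$ be a sublevel set of $f$, or all of $\mathbb R^d$. Throughout, $x_0\in S$ and $\nabla f(x_0)\ne0$. From a critical point neither process moves.

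**(H$_{\rm ND}$)** There is $\sigma>0$ such that $\Sigma(x,y)\succeq\sigma^2\|x-y\|^2I$ for all $x,y\in S$.

The noise may vanish, but it must do so at a comparable rate in all directions.

**Proposition 1.** *Let the $f_i$ be $\mathcal C^3$ and let $N>3d$. For almost every tuple of symmetric matrices with $\sum_iA_i=0$, the functions $f_i(x)+\frac12x^TA_ix$ satisfy (H$_{\rm ND}$) on every compact set.*

*Proof.* This is a dimension count. See App. F. ∎

**On constants.** The letters $C,c$ denote positive constants that depend only on $d$, $\mathfrak T$ and the parameters of the hypotheses in force. They never depend on $h$, $N$, $x_0$ or the number of epochs. We write $\mathbb E[Y;\mathcal G]=\mathbb E[Y1_{\mathcal G}]$ and
$$e_j=\tilde x_j-\tilde X_j,\qquad \gamma_j=\|\nabla f(\tilde X_j)\|.$$

## 3 Matching trajectories in continuous and discrete time

### 3.1 Arbitrary smooth landscapes

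**Theorem 1.** *Assume (H-), (H$_{\rm ND}$). For every $n\ge1$ there are a coupling of SVRG with VR-PGF and an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\le C\sqrt{hn}$, such that:*

*(a) on $\mathcal G$, $\gamma_j>0$ and $\|e_j\|\le\sqrt h\,\gamma_j$ for all $j\le n$;*

*(b) $\mathbb E[\|e_j\|^2/\gamma_j^2;\mathcal G]\le Ch^2$ for all $j\le n$;*

*(c) $\mathbb E[\sum_{j\le n}\|e_j\|^2;\mathcal G]\le Ch^2(f(x_0)-\inf f)$.*

*Proof.* One epoch of each process can be coupled with error $O(h\gamma_j)$. The noise of the next epoch has size $\sqrt h\gamma_j$. We can therefore cancel the error by slightly biasing the sampling of the indices, at a relative entropy cost of $O(h)$ per epoch. These costs add over epochs. The full argument is in Apps. A–C. ∎

The error is measured relative to the current gradient. Thus the model predicts $\|\nabla f(\tilde x_j)\|$ up to a factor $1\pm L\sqrt h$, even after this norm has become exponentially small.

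### 3.2 Infinite horizon

We use a version of the strict-saddle property [6] that allows degenerate and non-isolated minimizers.

**(H$_{\rm SS}$)** The Hessian of $f$ is $\rho$-Lipschitz, and $\Delta:=\sup_Sf-\inf f<\infty$. There are $\varepsilon,\nu,\mu,R>0$ and $\beta\in(0,\frac12]$ such that every $x\in S$ with $\|\nabla f(x)\|\le\varepsilon$ is of one of two kinds:

- a *saddle point*, meaning that $\lambda_{\min}(\nabla^2f(x))\le-\nu$;
- a *well point*, meaning that for some number $f_x$ we have $f\ge f_x$ and $\|\nabla f\|\ge\mu(f-f_x)^{1-\beta}$ on the ball $B(x,R)$.

If $S$ is compact, a finite covering of the critical set gives this dichotomy for every Morse or Morse–Bott function, with $\beta=\frac12$. By the Łojasiewicz inequality [7], it also holds, with some $\beta$, for every analytic function whose critical points are local minimizers or have a negative Hessian eigenvalue. For the Polyak–Łojasiewicz functions studied in [1], every point is a well point with $\beta=\frac12$, and our proof does not use the Hessian.

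**Theorem 2.** *Assume (H-), (H$_{\rm ND}$), (H$_{\rm SS}$), and put*
$$\epsilon_h=\sqrt{h\left(\log^2(1/h)+\log_+(1/\gamma_0)\right)}.$$
*There are a coupling and an event $\mathcal G$, on which both pivot sequences converge to local minimizers, with the following properties.*

*(i) If $\beta=\frac12$, then*
$$\mathbb P(\mathcal G^c)\le C\epsilon_h,\qquad \mathbb E\Big[\sup_{j\ge0}\|\tilde x_j-\tilde X_j\|^2;\mathcal G\Big]\le Ch^2 .$$

*(ii) If $\beta<\frac12$, then $\mathbb P(\mathcal G^c)\le C(\epsilon_h+h^{\beta/4})$, and $\sup_{j\ge0}\|\tilde x_j-\tilde X_j\|\le Ch^{\beta/4}$ on $\mathcal G$.*

*Proof.* The model descends deep into a well long before the coupling of Thm. 1 expires. From there, neither process travels far. See App. D. ∎

**Size of the constants.** Fix $L$ and $\mathfrak T$. Then every constant in the proofs of Thm. 1 and Thm. 2(i) is polynomial in $d,\rho,\Delta$ and the reciprocals of $\sigma,\varepsilon,\nu,\mu,R$. In particular, no factor is exponential in the number of saddles visited. Grönwall's lemma is used only inside an epoch, which costs a factor exponential in $L\mathfrak T$.

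**Comparison to gradient flow.** The noise term of the model cannot be dropped. Start at a non-critical point on the stable manifold of a strict saddle. Gradient flow converges to the saddle, while by Thm. 2 SVRG converges to a local minimizer with probability tending to one as $h\to0$.

### 3.3 Optimality

Let $d=1$. Let $f$ be a smooth Morse function with $f(x)=-x^2/2$ on $[-2,2]$ and $f''=1$ outside a compact set. Take $f_{1,2}=f\pm x^2/2$ and $S=\{f\le0\}$. Then $\Sigma(x,y)=(x-y)^2$, and all our hypotheses hold with $\beta=\frac12$.

**Theorem 3.** *For this objective there is $c>0$, and for each $A>0$ there is $n_A$, such that the following holds. Let $n_A\le n\le c/h$ and $x_0=e^{-n\mathfrak T}$. For every coupling and every event $\mathcal G$,*
$$\mathbb E\big[|\tilde x_n-\tilde X_n|;\mathcal G\big]\le Ah\quad\Longrightarrow\quad\mathbb P(\mathcal G^c)\ge c\sqrt{hn}.$$

*Proof.* The logarithms of the pivots behave as random walks whose drifts differ by order $h$. See App. E. ∎

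Thus the failure probability in Thm. 1 has the right order in both $h$ and $n$. Here $\log(1/\gamma_0)=n\mathfrak T$, so the one in Thm. 2(i) is optimal up to the factor $\log(1/h)$. Some assumption on the noise is also necessary: with $f_1=f_2=f$, the two pivots differ by order $hn$ with probability one.

**Previous literature (approximation guarantees).** Diffusion approximations of SGD on a fixed horizon appear in [8, 9]. Uniform-in-time results are available under strong convexity [10], and shadowing is used in [11]. Chen, Lu and Xu [12] approximate SVRG *with added Langevin noise* by a delay equation, and their argument relies on that added noise. Zhang, Tian and Ding [13] take up the degenerate delay equation for plain SVRG and point out that this argument no longer applies. We know of no earlier bound for plain SVRG that is uniform in time across saddles and multiple basins.

The threshold $hn\to0$ has a precedent in Konakov, Mammen and Woerner [14]. They compare a scalar Markov chain, observed $n$ times at intervals of $m$ steps, with its diffusion limit when $n/m\to0$. They require smooth innovation densities and a variance bounded below, and SVRG has neither.

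**Previous literature (techniques).** Replacing increments one at a time in Wasserstein distance follows Zhai [15]. The Fisher information computations in App. B go back to [16, 17]. Steering a process by feedback and paying for it in relative entropy is the generalized coupling method [18, 19], and a related idea is applied to discretization error in [20]. The comparison of two runs near a saddle is adapted from [21].

## 4 Insights provided by the coupling

### 4.1 Matching rates without Lyapunov functions

Let $F=f-\inf f$. Define the worst-case contraction over $n$ epochs by
$$\Gamma_n^{\rm SVRG}=\sup_{x_0:\,F(x_0)>0}\frac{\mathbb EF(\tilde x_n)}{F(x_0)},$$
and define $\Gamma_n^{\rm PGF}$ in the same way.

**Corollary 1.** *Assume (H-), (H$_{\rm ND}$) with $S=\mathbb R^d$, and $\inf f>-\infty$. If $hn\le1$, then*
$$|\Gamma_n^{\rm SVRG}-\Gamma_n^{\rm PGF}|\le C\sqrt{hn}.$$

Both sequences are submultiplicative, by the Markov property. So if either process halves the expected suboptimality in $n$ epochs from every starting point, and $h\le c/n$, then the other converges linearly with factor $3/4$ per $n$ epochs. It does not matter how the first rate was proved.

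For $n$ of order $1/\mu$, the condition reads $h\lesssim\mu$, as in the SVRG theorem of [1]. The classical transfer argument [22], combined with Grönwall's lemma, would require $h\le e^{-Cn}$. Walton's recent transfer theorem for SGD [23] starts from a Lyapunov inequality for the model.

### 4.2 Selection of the minimizer

**Corollary 2.** *Let the $f_i$ be $L$-smooth and $\mathcal C^3$ with bounded third derivatives. Suppose that $N>3d$ and that $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. Replace $f_i$ by $f_i(x)+\frac12x^TA_ix+\langle b,x\rangle$, where the $A_i$ are symmetric and sum to zero. For almost every $(A_1,\dots,A_N,b)$, Thm. 2(i) applies on every sublevel set $S$, and for all non-critical $x_0\in S$,*
$$d_{\rm TV}\big(\mathrm{Law}(\lim_j\tilde x_j),\,\mathrm{Law}(\lim_j\tilde X_j)\big)\le C\epsilon_h .$$
*Here $C$ depends on the perturbed functions and on $S$, and divergence counts as one extra outcome.*

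Up to this error, the minimizer that SVRG selects depends on the data only through $f$ and the covariance $\Sigma$. This justifies the Gaussian assumption of [1] over the entire run. Both corollaries are proved in App. F.

## 5 Conclusion

On generic non-convex finite sums, VR-PGF describes constant-stepsize SVRG from the first epoch to the limit. We have not determined whether the infinite-horizon result survives at degenerate saddles, whether the factor $\log(1/h)$ is needed, or how the constants truly depend on $\mathfrak T$. Our lower bound concerns trajectories, so the rate in Cor. 2 may be improvable.

# Appendix

We assume throughout that $h$ is below a small constant. Otherwise Thms. 1 and 2 hold with $\mathcal G=\emptyset$ after enlarging $C$. We write $t_k=kh$, and $W_2$ for the quadratic Wasserstein distance between laws.

## A Elementary bounds for one epoch

Consider an epoch that starts at a pivot $x$ with $\gamma=\|\nabla f(x)\|>0$. Let $\phi(t)$ be the gradient flow from $x$.

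The change of variables $y\mapsto(y-x)/\gamma$, $f_i\mapsto f_i/\gamma^2$ commutes with both dynamics and preserves $L$ and $\sigma$. To *normalize* means to apply it, so that $x=0$ and $\gamma=1$.

**Lemma 1.** *Assume (H-). For $0\le t\le\mathfrak T$,*
$$e^{-Lt}\gamma\le\|\nabla f(\phi(t))\|\le e^{Lt}\gamma,\qquad f(\phi(t))\le f(x)-ct\gamma^2,\qquad ct\gamma\le\|\phi(t)-x\|\le Ct\gamma. \tag{1}$$
*Moreover,*
$$\mathbb E\max_{k\le m}\|x_k-\phi(t_k)\|^2+\mathbb E\sup_{t\le\mathfrak T}\|X(t)-\phi(t)\|^2\le Ch\gamma^2. \tag{2}$$

*Proof.* The derivative of $\nabla f(\phi(t))$ has norm at most $L\|\nabla f(\phi(t))\|$ almost everywhere. This gives the gradient bounds. Integrating them gives the decrease of $f$ and the upper bound on the displacement. The lower bound follows from
$$ct\gamma^2\le f(x)-f(\phi(t))\le\gamma\|\phi(t)-x\|+\tfrac L2\|\phi(t)-x\|^2\le C\gamma\|\phi(t)-x\|.$$

For (2), normalize. Since $\|\xi_i(y,0)\|\le2L\|y\|$, both processes have second moments at most $C$. Their martingale parts therefore have expected quadratic variation at most $Ch$. The Euler error along $\phi$ is $O(h)$. Doob's inequality and Grönwall's lemma finish the proof. ∎

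Let $x^+$ be the next pivot of either process, and put $\zeta=x^+-\phi(\mathfrak T)$. Smoothness gives
$$f(x^+)\le f(\phi(\mathfrak T))+C\gamma\|\zeta\|+\tfrac L2\|\zeta\|^2. \tag{3}$$
Call the epoch *regular* if $\|\zeta\|\le c_0\gamma$. We fix $c_0$ so small that, by (1) and (3), every regular epoch satisfies
$$c_1\gamma\le\|\nabla f(x^+)\|\le C\gamma,\qquad f(x^+)\le f(x)-c\gamma^2,\qquad\|x^+-x\|\le C\gamma, \tag{4}$$
with $c_1\in(0,1)$. By (2), an epoch is irregular with probability at most $Ch$.

If $x\in S$, then $\phi(t)\in S$. So (H$_{\rm ND}$) and (1) give
$$\Sigma(\phi(t),x)\succeq ct^2\gamma^2I. \tag{5}$$

## B Gaussian approximation of one epoch

### B.1 Supporting lemmas

Let $q$ be a probability density in the Schwartz class. For $\kappa\in\{1,\frac12,\frac13,\dots\}$ put $q_\kappa=q+\kappa$, $u=\log q_\kappa$, $w=q_\kappa^{1/2}$ and $\omega=q_\kappa^{1/4}$. Define
$$I_\kappa=\int q_\kappa\|\nabla u\|^2=4\int\|\nabla w\|^2,\qquad J_\kappa=\int q_\kappa\|\nabla^2u\|_F^2,\qquad J(q)=\liminf_{\kappa\to0}J_\kappa .$$
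All derivatives of $u,w,\omega$ decay rapidly, which justifies the integrations by parts below.

Let primes denote derivatives along a fixed unit vector. We have $q_\kappa(u'')^2=4(w''-w'^2/w)^2$ and $\int w''w'^2/w=\frac13\int w'^4/w^2$. Hence
$$4\int(w'')^2+\frac{64}3\int(\omega')^4=\int q_\kappa(u'')^2\le J_\kappa. \tag{6}$$
Summing over the coordinate directions, and using $I_\kappa=-\int q\,\Delta u$, we also get
$$\|\Delta w\|_{L^2}\le\tfrac12\sqrt{dJ_\kappa},\qquad I_\kappa\le\sqrt{dJ_\kappa}. \tag{7}$$

**Lemma 2.** *Let $U\sim q$. Let $\xi$ be centered with $\|\xi\|\le a$, and let $G$ be centered Gaussian with the covariance of $\xi$. Suppose the three are independent. Then $W_2(U+\xi,U+G)\le Ca^3\sqrt{J(q)}$, with $C$ absolute.*

*Proof.* For $\theta\in[0,\pi/2]$ put $V=\xi\cos\theta+G\sin\theta$ and $\dot V=\partial_\theta V$. Then $\mathbb E\dot V=0$ and $\mathbb E\dot VV^T=0$. The sixth moments of $\|V\|$ and $\|\dot V\|$ are at most $Ca^6$.

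The density $p_\theta(y)=\mathbb Eq(y-V)$ solves $\partial_\theta p_\theta+\operatorname{div}b_\theta=0$, where
$$b_\theta(y)=\mathbb E[\dot Vq(y-V)]=\mathbb E[\dot Vq_\kappa(y-V)].$$
The Benamou–Brenier inequality [24, Thm. 8.3.1] bounds the distance by $\int_0^{\pi/2}(\int\|b_\theta\|^2/p_\theta)^{1/2}d\theta$. By monotone convergence, it suffices to show that
$$\int\frac{\|b_\theta\|^2}{p_\theta+\kappa}\le Ca^6J_\kappa. \tag{8}$$

Write $w_V=w(y-V)$, $\omega_V=\omega(y-V)$ and $\bar w=\mathbb Ew_V$. Note that $\bar w\le\sqrt{p_\theta+\kappa}$. We decompose
$$b_\theta=2\bar w\,\mathbb E[\dot Vw_V]+\mathbb E[\dot V(w_V-\bar w)^2].$$

In the first term, $\mathbb E[\dot Vw_V]=\mathbb E[\dot V(w_V-w+\langle V,\nabla w\rangle)]$. By Taylor's formula and (6), its norm in $L^2(dy)$ is at most $Ca^3\sqrt{J_\kappa}$.

For the second term, let $V'$ be an independent copy of $V$. The inequalities of Jensen and Cauchy–Schwarz bound its norm by
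$$\mathbb E\big[\|\dot V\|(\omega_V-\omega_{V'})^2(\omega_V+\omega_{V'})^2\big]\le4\sqrt{p_\theta+\kappa}\;\mathbb E\big[\|\dot V\|^2(\omega_V-\omega_{V'})^4\big]^{1/2}.$$
By (6), $\int(\omega_V-\omega_{V'})^4dy\le\|V-V'\|^4J_\kappa$. This proves (8). ∎

**Lemma 3.** *Let $g$ be a smooth $L$-Lipschitz vector field whose derivatives of all positive orders are bounded. Let $dZ=g(Z)dt+D(t)^{1/2}dB$, where $Z(0)$ is a non-degenerate Gaussian and $D(t)$ is deterministic and piecewise constant, with $D(t)\succeq\alpha(t)I\succeq0$. Then $Z(t)$ has a Schwartz density $q_t$, and*
$$\frac d{dt}I_\kappa\le-\alpha(t)J_\kappa+5d^{3/2}L\sqrt{J_\kappa}.$$

*Proof.* Let $\Psi$ be the inverse of the random flow map at time $t$. Then $q_t=\mathbb E[q_0(\Psi)\det\nabla\Psi]$. Since the noise is additive, the derivatives of $\Psi$ are bounded deterministically. Also $\|y\|$ is at most a constant times $\|\Psi(y)\|$, plus a random variable with Gaussian tails. Hence $q_t$ is Schwartz, uniformly on bounded time intervals.

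The Fokker–Planck equation reads
$$\partial_tq_\kappa=\tfrac12\operatorname{Tr}(D\nabla^2q_\kappa)-\langle g,\nabla q_\kappa\rangle-q\operatorname{div}g,$$
and $\frac d{dt}I_\kappa=-4\int(\Delta w/w)\,\partial_tq_\kappa$. We treat the three terms in turn.

*Diffusion.* Under $\partial_tq_\kappa=\frac12q_\kappa''$, direct differentiation gives
$$(\partial_t-\tfrac12\partial^2)\big(\|\nabla q_\kappa\|^2/q_\kappa\big)=-q_\kappa\|\nabla u'\|^2,$$
where $\partial$ is the same directional derivative. After diagonalizing $D$, the first term therefore contributes $-\int q_\kappa\operatorname{Tr}(\nabla^2u\,D\,\nabla^2u)\le-\alpha J_\kappa$.

*Transport.* The second term contributes
$$8\int\Delta w\,\langle g,\nabla w\rangle=-8\int\langle\nabla g\,\nabla w,\nabla w\rangle+4\int\|\nabla w\|^2\operatorname{div}g\le(d+2)LI_\kappa .$$

*Compression.* Since $\int q^2/q_\kappa\le1$, the third term contributes at most $4dL\|\Delta w\|_{L^2}$.

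Now apply (7). ∎

### B.2 The one-epoch estimate

**Proposition 2.** *Assume (H-), (H$_{\rm ND}$). From a common pivot $x\in S$, we have $W_2(x_m,X(\mathfrak T))\le Ch\gamma$.*

*Proof.* Normalize.

*Step 1: freezing the noise.* Let $g$ be $-\nabla f$ mollified at scale $h$, so that $\|g+\nabla f\|\le Lh$. Put $\xi_i^k=\xi_i(\phi(t_k),0)$ and $\Sigma_k=\Sigma(\phi(t_k),0)$. By (1) and (5), $\|\xi_i^k\|\le Ct_k$ and $\Sigma_k\succeq ct_k^2I$. Define
$$U_{k+1}=U_k+hg(U_k)-h\xi^k_{i_k},\qquad dZ=g(Z)dt+\sqrt h\,\Sigma_k^{1/2}dB\quad\text{on }[t_k,t_{k+1}),$$
both started from $\mathcal N(0,h^2I)$.

Drive $U$ by the indices of SVRG, and $Z$ by the Brownian motion of $X$. By (2), freezing changes $\xi_i$ and $\Sigma^{1/2}$ by $O(\sqrt h)$ in $L^2$. It therefore changes the martingale parts by $O(h)$. By Grönwall's lemma, $U_m-x_m$ and $Z(\mathfrak T)-X(\mathfrak T)$ are $O(h)$ in $L^2$. It remains to compare $U_m$ with $Z(\mathfrak T)$.

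*Step 2: regularity of $Z$.* Put $s=t-h$. For $t\ge h$, Lemma 3 applies with $\alpha=chs^2$. Together with (7), it gives
$$\frac d{dt}(s^4I_\kappa)\le-chs^6J_\kappa+Cs^3\sqrt{J_\kappa}\le-\frac c2hs^6J_\kappa+\frac Ch .$$
Integrating and using Fatou's lemma,
$$\int_h^{\mathfrak T}(t-h)^6J(q_t)\,dt\le Ch^{-2}. \tag{9}$$

*Step 3: replacing the increments.* The transition kernel $P_k$ of $U$ expands $W_2$ by a factor at most $1+Lh$. Telescoping gives
$$W_2(U_m,Z(\mathfrak T))\le C\sum_{k<m}W_2(q_{t_k}P_k,q_{t_{k+1}}).$$
Over time intervals of length $2h$, the increments of $Z$ are $O(h)$ in $L^2$. In particular, the terms $k=0,1$ are $O(h)$.

Let $k\ge2$ and $t\in[t_k-h/2,t_k]$. Let $G'$ and $G$ be the noise increments of $Z$ on $[t,t_k]$ and $[t_k,t_{k+1}]$. The map $\Theta(y)=y+(t_{k+1}-t)g(y)$ is $2$-Lipschitz. Up to errors $O(h^2)$ in $L^2$,
$$Z(t_{k+1})=\Theta(Z(t)+G'+G),\qquad Z(t_k)+hg(Z(t_k))-h\xi^k_{i_k}=\Theta(Z(t)+G'-h\xi^k_{i_k}),$$
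where $i_k$ is independent of $Z$. Both $G$ and $h\xi^k_{i_k}$ have covariance $h^2\Sigma_k$. Adding the independent vector $G'$ does not increase $W_2$. Lemma 2 therefore yields
$$W_2(q_{t_k}P_k,q_{t_{k+1}})\le Ch^2+Ch^3t_k^3\sqrt{J(q_t)} .$$
We have $t_k\le4(t-h)$. Averaging over $t$, summing over $k$ and using (9), we obtain
$$W_2(U_m,Z(\mathfrak T))\le Ch+Ch^2\int_h^{\mathfrak T}(t-h)^3\sqrt{J(q_t)}\,dt\le Ch. \qquad∎$$

## C Coupling over many epochs

### C.1 Steering SVRG through its indices

**Proposition 3.** *Assume (H-), (H$_{\rm ND}$). Let $z_0\in S$, $\gamma=\|\nabla f(z_0)\|>0$ and $\|y_0-z_0\|\le\sqrt h\gamma$. One can run an SVRG epoch $(z_k)$ from $z_0$ with uniform indices, jointly with an epoch $(y_k)$ from $y_0$ whose $k$-th index has conditional law $p_k$ given the past, so that for some event $\mathcal A$,*
$$\mathbb P(\mathcal A^c)\le Ch,\qquad\mathbb E[\|y_m-z_m\|^2;\mathcal A]\le\frac{c_1^2}4\|y_0-z_0\|^2+Ch^2\gamma^2,$$
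$$\sum_{k<m}\mathbb E\,\mathrm{KL}(p_k\,\|\,\mathrm{uniform})\le C\Big(\frac{\|y_0-z_0\|^2}{h\gamma^2}+h\Big).$$

*Proof.* Normalize at $z_0$ and put $\delta_k=y_k-z_k$. For a small constant $r$, let $\tau$ be the first $k\le m$ with $\|\delta_k\|>r$ or $\|z_k-\phi(t_k)\|>r$. Set $\tau=\infty$ if there is none.

For $k<\tau$ we have $\|\xi_i(y_k,y_0)\|\le C_2$. If also $t_k\ge\mathfrak T/2$, then (5) and the Lipschitz continuity of $\Sigma^{1/2}$ give $\Sigma(y_k,y_0)\succeq c_2I$. The constants $C_2,c_2$ remain valid when $r$ decreases. Choose $\lambda$ with
$$\exp(3L\mathfrak T-\tfrac23c_2\lambda\mathfrak T)\le c_1^2/4,$$
and then decrease $r$ until $\lambda rC_2\le\frac12$.

For $k<\tau$ define
$$p_k(i)=\frac1N\big(1+\lambda\langle\xi_i(y_k,y_0),\delta_k\rangle\big).$$
This is a probability vector, because $\sum_i\xi_i=0$. Couple it maximally with the uniform index of $z$. For $k\ge\tau$, give both runs the same uniform index.

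On $\{k<\tau\}$, the update direction of $y$ has conditional mean $\nabla f(y_k)+\lambda\Sigma(y_k,y_0)\delta_k$. The two indices differ with probability at most $C\|\delta_k\|$. If they agree, the two directions differ by at most $L\|\delta_k\|+2L\|\delta_0\|$. Otherwise they differ by at most $C$. Expanding the square, and writing $\mathbb E_k$ for the expectation given the past,
$$\mathbb E_k\|\delta_{k+1}\|^2\le(1+2Lh)\|\delta_k\|^2-2h\lambda\langle\delta_k,\Sigma(y_k,y_0)\delta_k\rangle+Ch^2\big(\|\delta_k\|^2+\|\delta_0\|^2+\|\delta_k\|\big).$$
Since $\|\delta_0\|^2\le h$, Young's inequality bounds the last term by $Lh\|\delta_k\|^2+Ch^3$. With $u_k=\mathbb E[\|\delta_k\|^2;\tau>k]$, we get
$$u_{k+1}+\mathbb E[\|\delta_{k+1}\|^2;\tau=k+1]\le\big(1+3Lh-2c_2\lambda h\,1_{t_k\ge\mathfrak T/2}\big)u_k+Ch^3. \tag{10}$$

Take $\mathcal A=\{\tau=\infty\}$. At least $m/3$ steps have $t_k\ge\mathfrak T/2$, so (10) gives the claimed bound on $u_m$. It also gives $u_k\le C(\|\delta_0\|^2+h^2)$ for all $k$.

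Summing (10) over $k$ yields $\mathbb E[\|\delta_\tau\|^2;\tau\le m]\le Ch$. With (2) and Markov's inequality, this shows $\mathbb P(\mathcal A^c)\le Ch$.

Finally, relative entropy is at most the $\chi^2$-divergence. So the sum of the entropies is at most $\lambda^2C_2^2\sum_{k<m}u_k\le C(\|\delta_0\|^2/h+h)$. ∎

### C.2 Proof of Theorem 1

We build the pivots $\tilde X_j$ together with the pivots $\tilde y_j$ of a steered SVRG run, both started at $x_0$. Until the last step of the proof, $e_j$ denotes $\tilde y_j-\tilde X_j$. We also build decreasing events $\mathcal G_j$, with $\mathcal G_0$ the whole space.

On $\mathcal G_j$, apply Prop. 3 with $z_0=\tilde X_j$ and $y_0=\tilde y_j$, and set $\tilde y_{j+1}=y_m$. Then draw $\tilde X_{j+1}$, given $z_m$, from an optimal coupling for Prop. 2. Such couplings can be chosen measurably in the pivot [25, Cor. 5.22]. Define
$$\mathcal G'_{j+1}=\mathcal G_j\cap\mathcal A\cap\{\tilde X_j\to\tilde X_{j+1}\text{ is regular}\},\qquad\mathcal G_{j+1}=\mathcal G'_{j+1}\cap\{\|e_{j+1}\|\le\sqrt h\gamma_{j+1}\}.$$
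By (4), on $\mathcal G_{j+1}$ we have $\tilde X_{j+1}\in S$ and $\gamma_{j+1}>0$, so the construction can continue. Outside $\mathcal G_j$, run the two processes independently, without steering.

In all cases, given the past, $\tilde X_{j+1}$ has the law of one VR-PGF epoch from $\tilde X_j$. So $(\tilde X_j)$ has the correct law, and we fill in the paths between pivots from their conditional laws.

*Errors.* On $\mathcal G_j$, Props. 2 and 3 give
$$\mathbb E\big[\|e_{j+1}\|^21_{\mathcal A}\mid\text{past}\big]\le\frac{c_1^2}2\|e_j\|^2+Ch^2\gamma_j^2. \tag{11}$$
Let $a_j=\mathbb E[\|e_j\|^2/\gamma_j^2;\mathcal G_j']$, with $a_0=0$. Regular epochs have $\gamma_{j+1}\ge c_1\gamma_j$, so $a_{j+1}\le a_j/2+Ch^2$. Hence $a_j\le Ch^2$.

Markov's inequality now gives $\mathbb P(\mathcal G_j'\setminus\mathcal G_j)\le Ch$. The other two failures also have probability at most $Ch$ per epoch, so $\mathbb P(\mathcal G_n^c)\le Chn$.

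By (4) and the bound $\|\nabla f\|^2\le2L(f-\inf f)$, we have $\sum_j\gamma_j^21_{\mathcal G_j}\le C(f(x_0)-\inf f)$. Summing (11) therefore gives
$$\sum_{j\le n}\mathbb E[\|e_j\|^2;\mathcal G_j]\le Ch^2(f(x_0)-\inf f).$$

*Removing the steering.* By the chain rule and the convexity of relative entropy, the law of the first $nm$ steered indices has relative entropy at most
$$\sum_{j<n}C(a_j/h+h)\le Chn$$
with respect to the uniform law. By Pinsker's inequality, we can couple these indices with uniform ones so that they all agree with probability at least $1-C\sqrt{hn}$.

Drive SVRG by the uniform indices, and let $\mathcal G$ be the intersection of $\mathcal G_n$ with the event of agreement. After epoch $n$, continue the two processes independently. On $\mathcal G$ we have $\tilde x_j=\tilde y_j$ for $j\le n$, which proves (a)–(c). The probability bound follows because $\min(1,Chn)\le C\sqrt{hn}$. ∎

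We record that on $\mathcal G$ the first $n$ epochs of the model are regular.

## D Infinite horizon

Assume the hypotheses of Thm. 2 and put $\ell=\log(1/h)$. We may decrease $\varepsilon$ in (H$_{\rm SS}$) whenever convenient.

### D.1 Saddles

Let $n_0=1+\lceil4\ell/(\nu\mathfrak T)\rceil$. Start the model at a point $x$ with gradient norm $\gamma$. Call the run *stuck* if
$$\|\tilde X_j-x\|\le r\quad\text{and}\quad\gamma_j\le\min(r,\gamma/h)\qquad\text{for }1\le j\le n_0. \tag{12}$$

**Lemma 4.** *For every $p\in(0,1)$ there is $r\in(0,1)$ such that, for small $h$, a run from a saddle point $x\in S$ with $0<\gamma\le r$ is stuck with probability at most $p$.*

*Proof.* In this proof, $C$ and $c$ do not depend on $p$ or $r$. Take two runs from $x$. Their Brownian increments are independent during the first epoch and identical afterwards. Given the shared increments, the runs are independent and identically distributed. By Jensen's inequality,
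$$\mathbb P(\text{stuck})^2\le\mathbb P(\text{both stuck}).$$
Let $D_j$ be the difference of their $j$-th pivots, and let $H=\nabla^2f(x)$.

The matrix $e^{-\mathfrak TH}$ has an eigenvalue at least $e^{\nu\mathfrak T}$. By the pigeonhole principle, $[e^{\nu\mathfrak T/2},e^{\nu\mathfrak T}]$ contains an interval $(a,a+\eta)$ free of eigenvalues, with $\eta=(e^{\nu\mathfrak T}-e^{\nu\mathfrak T/2})/d$. Let $\Pi\neq0$ be the projector onto the eigenvalues at least $a+\eta$. For $\alpha\in(0,1)$ define the cone
$$\mathcal K=\{D:\|\Pi D\|\ge\alpha^2\|D-\Pi D\|\}.$$
On $\mathcal K$ we have $\|D\|\le2\alpha^{-2}\|\Pi D\|$.

*First epoch.* By variation of constants, (2) and the Lipschitz continuity of the Hessian, $X(\mathfrak T)-\phi(\mathfrak T)$ differs from
$$\sqrt h\int_0^{\mathfrak T}e^{-(\mathfrak T-t)H}\Sigma(\phi(t),x)^{1/2}dB$$
by at most $C(r+\sqrt h)\sqrt h\gamma$ in $L^1$. By (5), this Gaussian vector has covariance at least $ch\gamma^2I$. Hence
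$$\mathbb P\big(\|\Pi D_1\|<\alpha\sqrt h\gamma\big)\le C\alpha+C(r+\sqrt h)/\alpha .$$
By (2), $\mathbb P(\|D_1\|>\sqrt h\gamma/\alpha)\le C\alpha^2$. Outside these two events, $D_1\in\mathcal K$.

*Later epochs.* Suppose that both $j$-th pivots satisfy the bounds in (12). By (1) and (2), both paths stay in $B(x,Cr)$ during the next epoch, except with probability $Ch$. The martingale part $M$ of their difference satisfies $\mathbb E\sup\|M\|^2\le Ch\|D_j\|^2$, because $\Sigma^{1/2}$ is Lipschitz. So $\sup\|M\|\le r\|D_j\|$, except with probability $Ch/r^2$. When both properties hold, Grönwall's lemma gives
$$\|D_{j+1}-e^{-\mathfrak TH}D_j\|\le Cr\|D_j\|.$$
If $D_j\in\mathcal K$ and $r\le c\alpha^2$, the right side is at most $\frac\eta2\|\Pi D_j\|$. Then
$$\|\Pi D_{j+1}\|\ge(a+\tfrac\eta2)\|\Pi D_j\|\ge\alpha^2\|D_{j+1}-\Pi D_{j+1}\|.$$
Thus $D_{j+1}\in\mathcal K$, and $\|\Pi D_j\|$ has grown by a factor at least $e^{\nu\mathfrak T/2}$.

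*Conclusion.* Suppose that both runs are stuck and that none of the exceptional events occurs. Then $D=D_{n_0}$ lies in $\mathcal K$, and $\|\Pi D\|\ge\alpha h^{-3/2}\gamma$. On the range of $\Pi$, the eigenvalues of $H$ are at most $-\nu/2$. So the two final gradients differ by at least
$$\|HD\|-\rho r\|D\|\ge\tfrac\nu4\|\Pi D\|.$$
For small $h$ this exceeds $2\gamma/h$, which contradicts (12). Therefore
$$\mathbb P(\text{both stuck})\le C\alpha+C(r+\sqrt h)/\alpha+Cn_0h/r^2 .$$
Choosing $\alpha$, then $r$, then $h$ small makes this at most $p^2$. ∎

**Lemma 5.** *For $\varepsilon$ small enough, there is $n_1\le C(\ell^2+\log_+(1/\gamma_0))$ such that the following event has probability at most $h$: the first $n_1$ epochs of the model are regular, and no $\tilde X_j$ with $j\le n_1$ is a well point with $\gamma_j\le\varepsilon$.*

*Proof.* By (4), a sequence of at most $n_0$ regular epochs lowers $\log\gamma_j$ by at most $K\ell$, for a constant $K$. Apply Lemma 4 with $p=1/(4+4K)$, and take $\varepsilon\le r$.

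Divide the run into rounds, and stop at the first irregular epoch or well point with gradient norm at most $\varepsilon$. Until then, all pivots lie in $S$. A round that starts with gradient norm above $\varepsilon$ lasts one epoch. Any other round starts at a saddle point. It lasts until (12), taken relative to its starting point, first fails, or for $n_0$ epochs if (12) holds throughout.

Each completed round is of at least one of three types.

- *Rise:* the gradient norm is multiplied by at least $1/h$.
- *Descent:* the round starts with gradient norm above $\varepsilon$, or reaches gradient norm above $r$, or travels a distance above $r$. By (4) and the Cauchy–Schwarz inequality, $f$ drops by at least $c/\ell$. So there are at most $C\ell$ such rounds.
- *Stuck:* this has conditional probability at most $p$.

Let $Q\ge\ell/(2p^2)$. By the Azuma–Hoeffding inequality, except with probability $h$, at most $2pQ$ of the first $Q$ rounds are stuck. Gradient norms on $S$ are at most $\sqrt{2L\Delta}$. So if $Q$ rounds are completed, then
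$$\log\frac{\sqrt{2L\Delta}}{\gamma_0}\ge\ell\big(Q-(1+K)(C\ell+2pQ)\big)\ge\ell\Big(\frac Q2-C\ell\Big).$$
This is false for a suitable $Q\le C(\ell+\log_+(1/\gamma_0)/\ell)$. Take $n_1=Qn_0$. ∎

### D.2 Wells

**Lemma 6.** *There is a constant $R'>0$ such that the following holds for $\varepsilon$ small enough. Let $x$ be a well point with $\|\nabla f(x)\|\le\varepsilon$, and put $F=f-f_x$.*

*(a) After $j\ge1$ regular epochs from $x$, the pivot lies in $B(x,R'/4)$, and $F\le C/j$ there. If $\beta=\frac12$, then $F\le e^{-cj}$.*

*(b) Start either process at $y\in B(x,R'/2)$, and let $0<\delta<R'/2$. With probability at least $1-CF(y)^\beta/\delta$, its pivots stay within $\delta$ of $y$ and converge to a local minimizer.*

*Proof.* On $B(x,R')$ the gradient norm is at most $\varepsilon+LR'$. So if $R'$ and $\varepsilon$ are small, the flow up to time $\mathfrak T$ and every regular epoch map $B(x,R')$ into $B(x,R)$.

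Let $y\in B(x,R')$ have gradient norm $\gamma>0$ and next pivot $y^+$. By (1),
$$0\le F(\phi(\mathfrak T))\le F(y)-c\gamma^2. \tag{13}$$
With (2) and (3), this gives $\mathbb EF(y^+)_+\le F(y)-c\gamma^2$, for a smaller $c$. By the concavity of $s\mapsto s^\beta$ and the bound $\gamma\ge\mu F(y)^{1-\beta}$,
$$\mathbb EF(y^+)_+^\beta\le F(y)^\beta-c\gamma .$$
We also have $\mathbb E\|y^+-y\|\le C\gamma$. By (4), both inequalities hold without expectations for a regular epoch. They are trivial when $\gamma=0$.

For (a), summing shows that regular epochs from $x$ travel a total distance at most $CF(x)^\beta$. Since $F(x)^{1-\beta}\le\varepsilon/\mu$, this is below $R'/4$ for small $\varepsilon$, and $F(x)\le1$. The values $F_j$ at the pivots satisfy $F_{j+1}\le F_j-cF_j^{2-2\beta}\le F_j-cF_j^2$. This gives both rates.

For (b), sum up to the first exit from $B(x,R')$. The expected sum of the gradient norms and the expected distance traveled are at most $CF(y)^\beta$. By Markov's inequality, the distance is at most $\delta$ with the stated probability. In that case there is no exit, and the pivots converge almost surely to a critical point inside $B(x,R)$. There $F=0$, so the limit is a local minimizer. ∎

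### D.3 Proof of Theorem 2

(i) Apply Thm. 1 with $n=n_1+\lceil C\ell\rceil$, so that $\sqrt{hn}\le C\epsilon_h$. Remove from $\mathcal G$ the event of Lemma 5. On what remains, the model visits a well point $x$ with gradient norm at most $\varepsilon$ by epoch $n_1$.

By Lemma 6(a), $\tilde X_n\in B(x,R'/4)$ and $F(\tilde X_n)\le h^4$. By (13), $\gamma_n^2\le CF(\tilde X_n)$. Thm. 1(a) then gives $\tilde x_n\in B(x,R'/2)$ and $F(\tilde x_n)\le Ch^4$.

Apply the Markov property of each process at epoch $n$, and Lemma 6(b) with $\delta=h$. After removing a further event of probability at most $Ch$, both sequences converge to local minimizers, and
$$\sup_{j\ge n}\|e_j\|\le\|e_n\|+2h\le3h. \tag{14}$$
Together with Thm. 1(c), this proves (i).

(ii) Repeat the argument with $n=n_1+\lceil h^{-1/2}\rceil$ and $\delta=h^{\beta/4}$. Now $\sqrt{hn}\le C(\epsilon_h+h^{1/4})$. Both $n$-th pivots have $F\le C\sqrt h$, so Lemma 6(b) fails with probability at most $Ch^{\beta/4}$. For $j\le n$, Thm. 1(a) gives $\|e_j\|\le\sqrt{2L\Delta h}$. For $j\ge n$, we have $\|e_j\|\le\|e_n\|+2\delta$. ∎

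## E Proof of Theorem 3

First let $f(x)=-x^2/2$ on the whole line. Each epoch then multiplies the pivot by an independent factor, which we call $M$ for SVRG and $M'$ for the model. Their means are
$$\mathbb EM=(1+h)^m=e^{\mathfrak T}\big(1-h\mathfrak T/2+O(h^2)\big),\qquad\mathbb EM'=e^{\mathfrak T}.$$
By (2), both factors are within $C\sqrt h$ of $e^{\mathfrak T}$ in $L^2$. By Prop. 2, they can be coupled with $\|M-M'\|_{L^2}\le Ch$. We use this coupling only to compare the two laws.

Let $\Lambda$ have bounded first and second derivatives, with $\Lambda(u)=\log u-\mathfrak T$ for $u\ge e^{\mathfrak T}/2$. By Taylor's formula, $\Lambda(M)$ and $\Lambda(M')$ have mean $O(h)$ and variance $O(h)$. The difference $\Lambda(M')-\Lambda(M)$ has mean $h\mathfrak T/2+O(h^{3/2})$ and variance $O(h^2)$.

Let $Y$ and $Y'$ be the sums of $\Lambda(M)$ and $\Lambda(M')$ over $n$ independent epochs, and put $\delta=\mathbb E(Y'-Y)$. Then
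$$hn\mathfrak T/4\le\delta\le hn\mathfrak T,\qquad\mathbb E|Y'-Y-\delta|\le Ch\sqrt n,\qquad\mathbb EY'^2\le Chn .$$
Choose $w=C\sqrt{hn}$ so that $\delta\le w/2$ and $\mathbb P(|Y'|\le w/2)\ge\frac12$. Since $hn\le c$, we may assume $w\le1$. Let $\chi$ be the projection onto $[-w,w]$. It is nondecreasing and $1$-Lipschitz, so
$$\mathbb E\chi(Y')-\mathbb E\chi(Y)\ge\mathbb E[\chi(Y')-\chi(Y'-\delta)]-Ch\sqrt n\ge\delta/2-Ch\sqrt n .$$

By (2) and Kolmogorov's inequality, the following hold except with probability $Chn$:

- all factors exceed $e^{\mathfrak T}/2$;
- all partial sums of $Y$ and $Y'$ are at most $0.1$ in absolute value;
- in every epoch, each path stays within $0.1$ times its pivot of the flow from that pivot.

Then both paths stay in $[-2,2]$, so they agree with the paths for the objective of Sec. 3.3. Moreover $\tilde x_n=e^Y$ and $\tilde X_n=e^{Y'}$.

Let $\Phi(x)=\chi(\log x)$ for $x>0$, and $\Phi(x)=-w$ otherwise. This function is $3$-Lipschitz and bounded by $w$. For any coupling and event as in the theorem,
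$$\frac{hn\mathfrak T}8-Ch\sqrt n-Cwhn\le\mathbb E\Phi(\tilde X_n)-\mathbb E\Phi(\tilde x_n)\le3Ah+2w\,\mathbb P(\mathcal G^c).$$
For $hn\le c$ and $n\ge n_A$, this forces $\mathbb P(\mathcal G^c)\ge c\sqrt{hn}$. ∎

## F Remaining proofs

**Proposition 1.** For unit vectors $u,v$ and $t\in\mathbb R$, put $H_i=\int_0^1\nabla^2f_i(y+stv)\,ds$, and let $\bar H$ be the average of the $H_i$. For the perturbed functions and $t\ne0$,
$$\frac{u^T\Sigma(y+tv,y)u}{t^2}=\frac1N\sum_i\big(u^T(A_i+H_i-\bar H)v\big)^2 .$$
The right side is continuous in $(y,t,u,v)$, which ranges over a manifold of dimension $3d-1$. For each such point, its vanishing imposes $N-1$ independent affine conditions on $A=(A_i)$. These conditions are $\mathcal C^1$ in $(y,t,u,v)$.

So the zero set in $(A,y,t,u,v)$ is a $\mathcal C^1$ manifold whose dimension is that of the space of tuples $A$, plus $3d-N$. Since $N>3d$, its projection to that space has measure zero. For every other $A$, the right side never vanishes, and so it is bounded below on compact sets. ∎

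**Corollary 1.** At a critical starting point both ratios equal one, so assume $\nabla f(x_0)\ne0$. By (1), (3) and Young's inequality, one epoch of either process satisfies $F(x^+)\le F(x)+C\|\zeta\|^2$. Since $\gamma^2\le2LF(x)$, (2) gives
$$\mathbb E(F(x^+)-F(x))_+\le ChF(x).$$
Let $F_n$ be the value at the $n$-th pivot. For $hn\le1$, it follows that
$$0\le\mathbb EF_n-\mathbb E\min(F_n,F(x_0))\le ChnF(x_0).$$
On the event $\mathcal G$ of Thm. 1, part (a) and (4) give $|F(\tilde x_n)-F(\tilde X_n)|\le C\sqrt h\gamma_n^2\le C\sqrt hF(x_0)$. So the two truncated expectations differ by at most $(C\sqrt h+\mathbb P(\mathcal G^c))F(x_0)$. Divide by $F(x_0)$ and take suprema. ∎

**Corollary 2.** The matrices $A_i$ do not change $f$, and the vector $b$ does not change $\Sigma$. By Sard's theorem applied to $\nabla f$, the function $f+\langle b,\cdot\rangle$ is Morse for almost every $b$. Its sublevel sets are compact. Hence (H$_{\rm SS}$) holds with $\beta=\frac12$, and Prop. 1 gives (H$_{\rm ND}$).

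On the event $\mathcal G$ of Thm. 2, both limits are local minimizers with value $f_x$, for a well point $x\in S$. They therefore lie in $S$, and by (14) they are within $3h$ of each other. The set $S$ contains finitely many critical points, so for small $h$ the two limits coincide on $\mathcal G$. ∎
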